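# Multiscale Connecting Probability Estimation for Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging an adjacency matrix over sets of similar vertices is a standard way to estimate connecting probabilities. For piecewise Lipschitz graphons, Qin, Yu and Li (2021) bound its mean squared error by $O((n^{-3}\log n)^{1/4})$, provided that the sets are known or are separated from the other vertices by a gap. We replace the gap with a small-ball condition: at most a fraction $O(r^\beta)$ of the vertices lie within distance $r$ of any vertex. A polynomial-time iteration without tuning parameters then has error $O((\log n/n)^{4/(6-\beta)})$, which is $O((\log n/n)^{4/5})$ for $\beta=1$. We extend the bound to Hölder graphons with a growing number of pieces. Whenever the resulting rate is faster than $n^{-1/2}$, we show that low-degree polynomials cannot improve its exponent. For rough graphons with $\beta=2$, the method is minimax optimal up to logarithms. Finally, after an arbitrarily small random perturbation of a piecewise Lipschitz graphon, a data-driven neighborhood average has error $O(1/n)$.

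## 1 Introduction

Networks record interactions among people, proteins or brain regions, and many questions about them depend on the probability that two vertices are connected. In a dense exchangeable network, this probability is a graphon function of two latent variables (Aldous, 1981). We study how accurately it can be estimated in polynomial time from one network on $n$ vertices.

For $\alpha$-Hölder graphons, Gao et al. (2015) show that the minimax mean squared error has order $n^{-2\alpha/(1+\alpha)}+n^{-1}\log n$, but their estimate searches over all partitions of the vertices. Singular value thresholding (USVT; Chatterjee, 2015) is efficient, and Xu (2018) proves the rate $n^{-2\alpha/(1+2\alpha)}$ for it. This is $n^{-2/3}$ for Lipschitz graphons, the best general polynomial-time guarantee that we know in the literature. Luo and Gao (2024) show that low-degree polynomials cannot reach the minimax rate on the Lipschitz class. Faster efficient methods exist under shape constraints, such as monotone degrees (Chan and Airoldi, 2014) or probabilities that decrease with latent distance (Giraud et al., 2023; Janssen et al., 2026).

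Neighborhood methods avoid shape constraints. Zhang et al. (2017) obtain the rate $(n^{-1}\log n)^{1/2}$, and the finite-sample bound of Sadhukhan et al. (2024) for two-sided neighbors also contains a term $n^{-1/2}$. Feng (2023) follows one round of matching with local principal component analysis. Qin et al. (2021) propose iterative connecting probability estimation (ICE), which Guo et al. (2026) extend to multilayer networks. The ICE rate $(n^{-3}\log n)^{1/4}$ is proved for oracle or nearly oracle neighborhoods, and for estimated neighborhoods under a separation condition. As we explain in Section 4, that condition conflicts with Lipschitz continuity when $n$ is large.

In this paper we develop an iteration that needs neither separation nor an initial estimate. Each round halves the error of the vertex distances, and the point where this stops depends on how many vertices can lie in a small ball. For every positive small-ball exponent, our rate is polynomially faster than the USVT rate. For Lipschitz graphons with a fixed number of pieces, it is faster than the ICE rate once that exponent exceeds $2/3$. We prove corresponding lower bounds and find the exponent at which the computational gap closes. We also show that a small random perturbation removes the gap.

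## 2 Framework

Let $V=[n]$, let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and put $P_{ij}=f(\xi_i,\xi_j)$ for a symmetric $f:[0,1]^2\to[0,1]$. Given $\xi$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(P_{ij})$, and $A_{ii}=0$. The loss is $n^{-2}\|\widehat{\mathbf P}-\mathbf P\|_F^2$, to which the diagonal contributes at most $1/n$ for estimates in $[0,1]$. The distance between latent positions is
$$d(x,y)=\|f(x,\cdot)-f(y,\cdot)\|_{L^2[0,1]}.$$
An estimate has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the entries of $\mathbf A$.

We fix $\alpha\in(0,1]$ and write $\nu=1/\alpha$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm. Positive constants $c,C$ depend only on the fixed model parameters. By Assouad (1983), there is a map $\Psi$ from $[0,1]$ to a finite-dimensional Euclidean space such that
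$$c|x-y|^\alpha\le\|\Psi(x)-\Psi(y)\|\le C|x-y|^\alpha. \tag{1}$$
For $\alpha=1$ we take $\Psi(x)=x$.

## 3 Methodology

### 3.1 Multiscale Refinement of the Vertex Distances

The normalized Gram matrix of $g$ rows of $\mathbf A$ has noise of operator norm about $\sqrt{g/n}$, once its diagonal is corrected. Smaller neighborhoods therefore reveal weaker principal components. These give more precise distances, which in turn give smaller neighborhoods.

Algorithm 1 implements this cycle. It builds on local principal components (Feng, 2023), diagonal correction of unbalanced Gram matrices (Cai et al., 2021), nearest neighbor estimates of the diagonal (Issartel, 2021), and refinement on fresh vertices (Janssen and Smith, 2022).

Put $T=\lceil\log n\rceil$, $r_t=2^{-t}$ and $n'=\lfloor n/(4T)\rfloor$. A *schedule* is a sequence
$$h_t=\min\{2^{-j_1}r_t^{j_2/T},\,2^{-j_3}\},\qquad j_1,j_2,j_3\in\{0,\dots,T^2\}.$$

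**Algorithm 1** Multiscale refinement

**Input:** $\mathbf A$; a split of $V$ into nearly equal sets $U,U',W$; a schedule.

**Output:** $T$ partitions of $U$.

Choose disjoint sets $V_1,\dots,V_T\subset U'$ of size $n'$. For $i\notin W$ let $Y_i=|W|^{-1/2}(A_{iw})_{w\in W}$, and let $\mathbf Y_S$ have rows $Y_l$, $l\in S$. Set $\widehat d_0=0$. For $t=1,\dots,T$:

1. Put $\tau_t=n'h_tr_t^2/3200$. For $a\in V_t$, put $S_a=\{l\in V_t:\widehat d_{t-1}(a,l)\le4r_t\}$.
2. For distinct $l,m\in V_t$, put $\widehat H_{lm}=\langle Y_l,Y_m\rangle$. Put $\widehat H_{ll}=\langle Y_l,Y_{l'}\rangle$, where $l'$ minimizes $\widehat d_{t-1}(l,\cdot)$ over $V_t\setminus\{l\}$.
3. For every set $S=S_a\cup S_{a'}$, diagonalize the principal submatrix $\widehat{\mathbf H}_S$ in an orthonormal basis. Let $\mathbf M_S$ have one row $\lambda^{-1/2}v^\top$ for each eigenpair $(\lambda,v)$ with $\lambda>2\tau_t$.
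4. Put $\widehat d_t(i,j)=\max_S\|\mathbf M_S\mathbf Y_S(Y_i-Y_j)\|$, where an empty vector has norm zero.
5. Greedily choose a maximal set of centers in $U$ with pairwise $\widehat d_t$-distances above $2r_t$. The $t$-th partition assigns each vertex of $U$ to a nearest center.

### 3.2 Neighborhood Selection

For each schedule, we run Algorithm 1 three times, rotating the roles of $U,U',W$. For each $t$, the three outputs form a candidate partition $z$ of $V$, with $k_z$ classes. For $i\ne j$, let $\widehat P^z_{ij}$ be the average of $A_{i'j'}$ over $i'\neq j'$ in the classes of $i$ and $j$, and let $\widehat P^z_{ii}=0$. This is the two-sided average used by ICE, with the classes as neighborhoods.

Our estimate $\widehat{\mathbf P}$ is the candidate that minimizes
$$\|\mathbf A-\widehat{\mathbf P}^z\|_F^2+k_z^2\log n. \tag{2}$$
It requires polynomially many arithmetic operations and eigendecompositions, and it uses no model parameter.

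### 3.3 One-step Estimation

We also analyze a simpler estimate based on two-step connections, as in Lovász (2012) and Zhang et al. (2017). Split $V$ into four nearly equal folds. For a pair $\{i,j\}$, fix a union $U$ of two folds that contains it, and call the other folds $W,W'$. For $l,m\in U$ put
$$\widehat e_{lm}^{\,2}=\frac1{|W'|}\sum_{w'\in W'}\Big\{\frac1{|W|}\sum_{w\in W}(A_{lw}-A_{mw})A_{ww'}\Big\}^2 .$$
Let $S_l$ consist of the $s=\lceil n^{\alpha/(1+\alpha)}\rceil$ vertices of $U\setminus\{l\}$ nearest to $l$ under $\widehat e$. Define
$$\check P_{ij}=s^{-2}\sum_{i'\in S_i}\sum_{j'\in S_j}A_{i'j'},\qquad \check P_{ii}=0. \tag{3}$$

## 4 Theoretical Properties

We use three assumptions. All proofs are in the appendices.

**Assumption 1** *There is a partition of $[0,1]$ into intervals $I_1,\dots,I_K$ such that $|f(x,z)-f(y,z)|\le L|x-y|^\alpha$ for all $z$, whenever $x,y$ lie in the same interval. Here $L\ge1$.*

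**Assumption 2** *We have $\min_k|I_k|\ge\delta$, where $\delta\in[(n^{-1}\log n)^{1/2},1]$ may depend on $n$.*

For $\alpha=1$, these cover the model of Qin et al. (2021). Their Theorem 3 further requires a gap of order larger than $(n^{-3}\log n)^{1/8}$ between the probabilities of $i$ and those of every vertex outside its $(n\log n)^{1/2}$ nearest neighbors. In their model, however, with high probability twice that many vertices lie in the same interval as $\xi_i$ and within $O((n^{-1}\log n)^{1/2})$ of it. The gap is thus at most of this smaller order. We use the following condition instead.

**Assumption 3** *For constants $\kappa\geq1$ and $0<\beta\le\min\{2,\nu\}$, the set $\{y:d(x,y)\le r\}$ has measure at most $\kappa r^\beta$ for all $x$ and all $r>0$.*

This holds with $\beta=\min\{2,\nu\}$ if $d(x,y)\ge c|x-y|^\alpha$ within each of a fixed number of intervals covering $[0,1]$. It allows repeated rows, as in periodic graphons, and requires no monotonicity, finite rank or eigenvalue gap. Let $\mathcal F$ be the class of graphons satisfying Assumptions 1–3, and put
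$$R(x)=x^{-4/(4+2\nu-\beta)}+(x\delta)^{-4/(4-\beta)}.$$

**Theorem 1** *There are $C,n_0$, depending only on $\alpha,\beta,L,\kappa$, such that for $n\ge n_0$ and every $f\in\mathcal F$, with probability at least $1-n^{-2}$,*
$$n^{-2}\|\widehat{\mathbf P}-\mathbf P\|_F^2\le C\,R(n/\log n).$$

The loss is at most one, so the bound also holds in expectation. For $\alpha=\beta=1$ and $\delta\ge(\log n/n)^{2/5}$, it is $C(\log n/n)^{4/5}$. A data-driven estimate therefore improves on the exponent $3/4$ proved for oracle ICE and on the exponent $2/3$ proved for USVT. The next theorem addresses whether our exponents can be improved.

**Theorem 2** *Let $L,\kappa$ exceed a constant depending only on $\alpha,\beta$. There is $c>0$ such that the following hold for all large $n$ and every $\delta$ allowed by Assumption 2.*

*(a) For every $D\ge1$ and every estimate $\widetilde{\mathbf P}$ of degree $D$,*
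$$\sup_{f\in\mathcal F}\mathbb E\,n^{-2}\|\widetilde{\mathbf P}-\mathbf P\|_F^2\ge cD^{-26}\min\{R(n),n^{-1/2}\}.$$

*(b) For every estimate, the same supremum is at least $cn^{-2\alpha/(1+\alpha)}$.*

If $2\nu-\beta\le4$, which includes all $\alpha\ge1/2$, then $R(n)\le2n^{-1/2}$. For polylogarithmic $D$, part (a) then matches both terms of Theorem 1 up to logarithms. In particular, such polynomials cannot attain the ICE exponent when $\beta<2/3$. Part (a) is evidence of computational hardness, but it is not a lower bound for all polynomial-time algorithms.

Part (b) is unconditional. When $\alpha\le1/2$ and $\beta=2$, we have $R(n)\asymp n^{-2\alpha/(1+\alpha)}$, so Theorem 1 is minimax optimal up to logarithms. When $\alpha>1/3$ and $\beta<2$, part (a) exceeds the minimax rate of Gao et al. (2015) by a power of $n$. For $1/3<\alpha\le1/2$, the gap thus closes exactly at $\beta=2$.

Our last result drops Assumption 3. Fix the intervals $I_k$ and a space $\mathcal H$ of piecewise $\alpha$-Hölder functions, of finite dimension $J>1+4\nu$, that contains their indicators and the coordinates of $\Psi$. For $\alpha=1$, the piecewise polynomials of degree at most five will do. Let $\varphi=(\varphi_1,\dots,\varphi_J)^\top$ be an orthonormal basis of $\mathcal H$.

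**Theorem 3** *Fix $\sigma>0$, and let $\boldsymbol\Xi$ be uniform on the symmetric $J\times J$ matrices of Frobenius norm at most $\sigma$, independently of $\xi$. Let $f_0$ satisfy Assumption 1, and suppose that*
$$f(x,y)=f_0(x,y)+\varphi(x)^\top\boldsymbol\Xi\,\varphi(y)$$
*always takes values in $[0,1]$. Then, averaging over $\boldsymbol\Xi$ and the network generated by $f$,*
$$\mathbb E\,n^{-2}\|\check{\mathbf P}-\mathbf P\|_F^2\le Cn^{-2\alpha/(1+\alpha)},$$
*where $C$ depends only on $\alpha,L,\sigma$, the intervals and $\mathcal H$.*

This is the classical regression rate for known latent positions, with no logarithmic loss. For $\alpha=1$, estimate (3) has error $O(1/n)$, compared with the bound $O((n^{-3}\log n)^{1/4})$ for oracle ICE. The constant is uniform in $f_0$.

## 5 Conclusions

Iterating between distances and neighborhoods gives polynomial gains in the error rate without any separation between vertices. The small-ball exponent determines the size of the gain. Our bounds are asymptotic, and we have not optimized their constants or tested the methods numerically. The sharp logarithmic factors in Theorem 1 and an extension to sparse networks remain open here.

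## Appendix A Proof of Theorem 1

### A.1 Preliminaries

Put $\varepsilon=R(n/\log n)^{1/2}$, so that $n^{-2/5}\le\varepsilon\le n^{-c}$. Let $\Gamma$ be a large constant, on which $c,C$ do not depend. Let $t_*$ be the last $t$ with $r_t\ge\Gamma\varepsilon$. For large $n$ we have $1\le t_*\le T$. Taking $j_2=\lceil\nu T\rceil$ and suitable $j_1,j_3$ gives a schedule with
$$c\min\{r_t^\nu,\delta\}\le h_t\le\min\{(r_t/(16L))^\nu,\delta\}.$$
We analyze this schedule and write $r,h,\tau$ for $r_t,h_t,\tau_t$. The definition of $\varepsilon$ and $\beta\le\min\{2,\nu\}$ give, for $1\le t\le t_*$,
$$\tau\ge c\Gamma r^{\beta/2},\qquad h\le r^\beta,\qquad n'h\ge c/\varepsilon\gg\log n. \tag{4}$$

Write $Y_i=\theta_i+Z_i$ with $\theta_i=\mathbb E(Y_i\mid\xi)$, and correspondingly $\mathbf Y_S=\boldsymbol\Theta_S+\mathbf Z_S$. Put $\rho_{ij}=\|\theta_i-\theta_j\|$. At round $t$, cut each $I_k$ into *bins* with lengths in $[h/2,h]$. Within one bin, both $\rho$ and $d$ are at most $r/16$.

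By the Bernstein, Chernoff and Hoeffding inequalities, the following hold together with probability at least $1-n^{-5}$.

- **(E1)** For $i,j\notin W$, $d(\xi_i,\xi_j)^2\le2\rho_{ij}^2+Cn^{-1}\log n$. For all $i,j$, $n^{-1}\|\mathbf P_{i\cdot}-\mathbf P_{j\cdot}\|^2\le2d(\xi_i,\xi_j)^2+Cn^{-1}\log n$.
- **(E2)** For $t\le t_*$, every bin of round $t$ contains between $n'h/4$ and $2n'h$ vertices of $V_t$.
- **(E3)** Every $\langle Y_i,Y_j\rangle$, including $i=j$, is within $C(n^{-1}\log n)^{1/2}$ of its mean given $\xi$.

For $a\in V_t$ put $B_a=\{l\in V_t:\rho_{al}\le24r\}$, a set determined by $\xi$. By (E1), every bin that meets $B_a$ lies in the $d$-ball of radius $36r$ about $\xi_a$. Assumption 3 and (E2) imply that
$$B_a\text{ meets at most }Cr^\beta/h\text{ bins},\qquad |B_a|\le Cn'r^\beta. \tag{5}$$

We use two standard matrix bounds. Let $\mathbf Z$ be a $g\times|W|$ matrix, $g\le n$, with independent centered entries bounded by $|W|^{-1/2}$. Let $\Pi$ be a fixed orthogonal projection of rank $N$. With probability at least $1-n^{-10}$,
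$$\|\mathbf Z\mathbf Z^\top-\mathbb E\mathbf Z\mathbf Z^\top\|\le C\sqrt{\frac{g+\log n}n},\qquad\|\mathbf Z\Pi\|\le C\sqrt{\frac{g+N+\log n}n}. \tag{6}$$
They follow from Bernstein's inequality for $\|\mathbf Z^\top v\|^2$ and Hoeffding's inequality for $v^\top\mathbf Zw$, applied on $1/4$-nets of the unit spheres.

First apply (6), given $\xi$, to each $B=B_a\cup B_{a'}$ and each $i,j\notin W$. Take $\Pi$ to project onto the span of $\theta_i,\theta_j$ and $\{\theta_l:l\in B\}$. By (4) and (5),
$$\|\mathbf Z_B\mathbf Z_B^\top-\mathbf D_B\|+\|\mathbf Z_B\Pi\|\le Cr^{\beta/2}, \tag{7}$$
where $\mathbf D$ is diagonal with entries $\mathbb E(\|Z_l\|^2\mid\xi)\le1$. This bound passes to every subset of $B$, including subsets chosen from the data.

Next, $\mathbf M_S\mathbf Y_S$ depends only on the rows $Y_l$ with $l\in V_1\cup\dots\cup V_t$. Condition on these rows and on $\xi$, and let $N_S$ be the number of rows of $\mathbf M_S$. Applying (6) to the projection onto the row space of $\mathbf M_S\mathbf Y_S$ gives
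$$\|\mathbf M_S\mathbf Y_S(Z_i-Z_j)\|\le C\|\mathbf M_S\mathbf Y_S\|\sqrt{(N_S+\log n)/n} \tag{8}$$
for $i,j\in U_t:=U\cup V_{t+1}\cup\dots\cup V_T$.

A union bound over $t,a,a',i,j$ and the three rotations shows that all these events hold with probability at least $1-n^{-3}$. We work on their intersection.

### A.2 One Round of Refinement

**Lemma 1** *If $\Gamma$ is large enough, then for $0\le t\le t_*$ and $i,j\in U_t$,*
$$\rho_{ij}/4-r_t\le\widehat d_t(i,j)\le2\rho_{ij}+r_t.$$

*Proof.* The case $t=0$ holds because $\rho_{ij}\le1$. Assume the claim for $t-1$. Since $r_{t-1}=2r$,
$$\{l\in V_t:\rho_{al}\le r\}\subset S_a\subset B_a. \tag{9}$$
Fix $S=S_a\cup S_{a'}$, drop the subscript $S$, and put $\mathbf H=\boldsymbol\Theta\boldsymbol\Theta^\top$.

*Step 1: the Gram matrix.* By (E2) and (9), the vertex $l'$ used for $\widehat H_{ll}$ belongs to $B_l$. Thus (E3) gives $|\widehat H_{ll}-\|\theta_l\|^2|\le Cr$, and hence $\|\widehat{\mathbf H}-(\mathbf Y\mathbf Y^\top-\mathbf D)\|\le Cr$. For every $v$,
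$$2|v^\top\boldsymbol\Theta\mathbf Z^\top v|\le\tfrac12v^\top\mathbf Hv+2\|\mathbf Z\Pi\|^2\|v\|^2 .$$
Combining these bounds with (7), (4) and $r\le r^{\beta/2}$, we obtain for large $\Gamma$
$$\tfrac12\mathbf H-\tau\mathbf I\preceq\widehat{\mathbf H}\preceq\tfrac32\mathbf H+\tau\mathbf I. \tag{10}$$

*Step 2: the retained components.* We have $\mathbf M\widehat{\mathbf H}\mathbf M^\top=\mathbf I$ and $\|\mathbf M\|^2\le1/(2\tau)$. Therefore (10) gives
$$\tfrac13\mathbf I\preceq(\mathbf M\boldsymbol\Theta)(\mathbf M\boldsymbol\Theta)^\top\preceq3\mathbf I. \tag{11}$$
Let $\mathcal V$ be the row space of $\mathbf M$. Again by (10),
$$\|\boldsymbol\Theta^\top v\|^2\ge\tfrac23\tau\|v\|^2\ \ (v\in\mathcal V),\qquad\|\boldsymbol\Theta^\top v\|^2\le6\tau\|v\|^2\ \ (v\perp\mathcal V). \tag{12}$$
Replace the rows of $\boldsymbol\Theta$ in each bin by one representative. By (5), this gives a matrix of rank at most $Cr^\beta/h$, at squared Frobenius distance at most $Cn'r^{\beta+2}$. By (12), $\boldsymbol\Theta$ has at least $N$ squared singular values of size at least $2\tau/3$. The Eckart–Young theorem yields
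$$N\le Cr^\beta/h+Cn'r^{\beta+2}/\tau\le Cr^\beta/h .$$

*Step 3: the noise.* Put $\Delta=\theta_i-\theta_j$ and write
$$\mathbf M\mathbf Y(Y_i-Y_j)=\mathbf M\boldsymbol\Theta\Delta+\mathbf M\mathbf Z\Delta+\mathbf M\mathbf Y(Z_i-Z_j).$$
By (7) and (4), the second term has norm at most $C(r^\beta/\tau)^{1/2}\rho_{ij}\le\rho_{ij}/4$. Also $\|\mathbf Z\|\le C$, so $\|\mathbf M\mathbf Y\|^2\le C(1+1/\tau)$. By (8) and (4), the squared norm of the third term is at most
$$C\Big(1+\frac1\tau\Big)\frac{r^\beta\log n}{nh}\le Cr^2\Big(\frac{r^\beta}\tau+\frac{r^\beta}{\tau^2}\Big)\le\frac{Cr^2}\Gamma\le\frac{r^2}4 .$$
Since $\sqrt3+1/4<2$, the upper bound follows from (11), for every $S$.

*Step 4: the lower bound.* Choose $a,a'\in V_t$ in the bins of $i$ and $j$. By (9), $S$ contains all vertices of $V_t$ in these two bins. Let $w$ be the difference of the uniform probability vectors on the two groups. Then
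$$\|w\|^2\le8/(n'h),\qquad\|\Delta-\boldsymbol\Theta^\top w\|\le r/8.$$
By (12), projecting $w$ onto $\mathcal V$ changes $\boldsymbol\Theta^\top w$ by at most $\{48\tau/(n'h)\}^{1/2}\le r/8$. So $\Delta$ is within $r/4$ of the row space of $\mathbf M\boldsymbol\Theta$. By (11) and Step 3,
$$\widehat d_t(i,j)\ge(\rho_{ij}-r/4)/\sqrt3-\rho_{ij}/4-r/2\ge\rho_{ij}/4-r.\qquad\square$$

### A.3 The Final Estimate

Consider the candidate $z$ at round $t_*$, where $r\le2\Gamma\varepsilon$. By Lemma 1, each bin contains at most one center from each rotation. Hence $k:=k_z\le6/h$, and (4) gives
$$k^2\log n\le Cn^2r^{4-\beta}\le Cn^2r^2.$$
Every vertex is within $\rho$-distance $12r$ of its center. Let $\mathbf J$ be the orthogonal projection that averages over the classes of $z$. By (E1), $\|\mathbf P-\mathbf J\mathbf P\|_F\le Cnr$. Thus the block-constant matrix $\mathbf Q=\mathbf J\mathbf P\mathbf J$ satisfies $\|\mathbf P-\mathbf Q\|_F\le2\|\mathbf P-\mathbf J\mathbf P\|_F\le Cnr$.

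We finish with the least squares argument of Gao et al. (2015), restricting all matrices to their off-diagonal entries. Let the selected partition have $\widehat k$ classes. By (2),
$$\|\widehat{\mathbf P}-\mathbf P\|_F^2\le\|\mathbf Q-\mathbf P\|_F^2+2\langle\mathbf A-\mathbf P,\widehat{\mathbf P}-\mathbf Q\rangle+(k^2-\widehat k^2)\log n .$$
The matrix $\widehat{\mathbf P}-\mathbf Q$ lies in a space of dimension at most $k^2+\widehat k^2$ determined by a pair of partitions. There are at most $n^{2n}$ such pairs. Hoeffding's inequality on nets and a union bound give, with probability at least $1-n^{-3}$,
$$\langle\mathbf A-\mathbf P,\widehat{\mathbf P}-\mathbf Q\rangle\le C(k^2+\widehat k^2+n\log n)^{1/2}\|\widehat{\mathbf P}-\mathbf Q\|_F .$$
Apply Young's inequality and absorb $C\widehat k^2$ into the penalty. For large $n$,
$$\|\widehat{\mathbf P}-\mathbf P\|_F^2\le C\big(\|\mathbf Q-\mathbf P\|_F^2+k^2\log n+n\log n\big)\le Cn^2r^2 .$$
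The diagonal adds at most $n$, and the theorem follows. $\square$

## Appendix B Proof of Theorem 2

### B.1 A Prior on $\mathcal F$

Translate $\Psi$ so that $\Psi(0)=0$. For large $C$, the map $\Phi(x)=(x^\alpha,\Psi(x)+Cx^\alpha\mathbf 1)$ has nonnegative coordinates and still satisfies (1). Let $F(x,y)=c\langle\Phi(x),\Phi(y)\rangle$, scaled to take values in $[0,1]$. Then $F$ is $\alpha$-Hölder and $F(0,\cdot)=0$. Since $\int\Phi\Phi^\top$ is positive definite on the span of the range of $\Phi$,
$$\|F(x,\cdot)-F(y,\cdot)\|\ge c|x-y|^\alpha. \tag{13}$$

Fix $0<\eta\le1/8$ and put $m=\lceil\eta^{-\beta}\rceil\le2\eta^{-\nu}$. Cut $[0,1]$ into $2m$ equal intervals, called alternately *ramps* and *steps*. Let $\psi(x)$ be twice the length of the ramps inside $[0,x]$. Cut each step into $q$ equal *cells*, and put $k=mq$.

For $x$ in a step, let $u(x)$ be its cell and let $l\in[q]$ be the index of that cell in the step. Let $t\in[-1,1]$ be the affine coordinate of $x$ in the cell, and put $\zeta(x)=1$ if $t\ge0$ and $\zeta(x)=-1$ otherwise. Choose $q$ and a function $\chi$ as follows.

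- **Case 1:** $\delta>\eta^\nu/8$. Take $q=\lceil\eta^{-\nu}/m\rceil$ and $\chi(x)=1-\big|2|t|-1\big|$.
- **Case 2:** $\delta\le\eta^\nu/8$. Take $q=\lfloor1/(4\delta m)\rfloor\ge1$ and $\chi(x)=(l-1+|t|)/q$.

Set $\chi=0$ on the ramps. In both cases, $\chi$ is even in $t$ and is uniformly distributed on $[0,1]$ over each step. Moreover,
$$1/k\le8\min\{\eta^\nu,\delta\}. \tag{14}$$
Let $G_{uu'}=G_{u'u}$ be independent uniform signs, and define
$$f(x,y)=\tfrac14+\tfrac12F(\psi(x),\psi(y))+X(x,y),$$
$$X(x,y)=\eta\,G_{u(x)u(y)}\,\zeta(x)\zeta(y)\,F(\chi(x),\chi(y)),$$
with $X=0$ if either argument lies on a ramp. Then $1/8\le f\le7/8$.

We check that $f\in\mathcal F$ for every $G$. In Case 1, $\chi$ has slope at most $8k\le24\eta^{-\nu}$ and vanishes at the ends of every half-cell. So $f$ is $\alpha$-Hölder on all of $[0,1]^2$, with a bounded constant. In Case 2, take the ramps and half-cells as the intervals in Assumption 1. Their lengths are at least $1/(4k)\ge\delta$, and on each of them $\chi$ has slope at most $4m\le8\eta^{-\nu}$. Assumptions 1 and 2 follow.

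The function $X(x,\cdot)$ vanishes on ramps and integrates to zero on every cell, where $\psi$ is constant. The two parts of $f(x,\cdot)-f(y,\cdot)$ are therefore orthogonal. Since $F\ge0$, we also have
$$|X(x,z)-X(y,z)|\ge\eta\,|F(\chi(x),\chi(z))-F(\chi(y),\chi(z))|.$$
Integrate the first part over the ramps and the second over the steps. By (13),
$$d(x,y)^2\ge c|\psi(x)-\psi(y)|^{2\alpha}+c\eta^2|\chi(x)-\chi(y)|^{2\alpha}.$$
A ball of radius $r\le1$ thus contains ramp length at most $Cr^\nu$ and meets at most $Cmr^\nu+1$ steps. It occupies at most a fraction $\min\{1,C(r/\eta)^\nu\}$ of each step. Its measure is at most $Cr^\nu+Cm^{-1}(r/\eta)^\beta\le Cr^\beta$, which gives Assumption 3.

Write $X_{ij}=X(\xi_i,\xi_j)$. Then $\mathbb EX_{12}^2=c_0\eta^2$, where $c_0=\frac14\iint F^2>0$. By exchangeability, it suffices to bound the Bayes risk for $P_{12}$.

### B.2 A Cumulant Bound

Let $a_i$ be the step containing $\xi_i$, or $\xi_i$ itself if it lies on a ramp. Given $a=(a_i)$, every $P_{ij}-X_{ij}$ is a constant.

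We use the binary-model bound of Schramm and Wein (2022), also stated as Proposition 1 of Luo and Gao (2024). Suppose that the $A_e$ are conditionally independent Bernoulli variables with random means $P_e\in[1/8,7/8]$, and that $x$ is a function of these means. Then every polynomial $g$ of degree at most $D$ satisfies
$$\mathbb E(g(\mathbf A)-x)^2\ge\mathbb Ex^2-\sum_{|H|\le D}64^{|H|}\operatorname{cum}\big(x,(P_e)_{e\in H}\big)^2,$$
where $H$ ranges over sets of edges and $\operatorname{cum}$ is the joint cumulant.

Apply this given $a$, with $x=X_{12}$. Cumulants of order at least two are invariant under constant shifts, and $\mathbb E(X_{12}\mid a)=0$. Hence
$$\mathbb E(g(\mathbf A)-P_{12})^2\ge c_0\eta^2-\sum_{1\le|H|\le D}64^{|H|}\,\mathbb E\,\mathcal K_H^2, \tag{15}$$
where $\mathcal K_H=\operatorname{cum}(X_{12},(X_e)_{e\in H}\mid a)$.

Let $\bar H$ be the multigraph obtained by adding one copy of $\{1,2\}$ to $H$. Let it have $\ell$ edges and $v$ non-isolated vertices. The next proof conditions on the latent cells, following the approach of Even et al. (2025).

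**Lemma 2** *We have $\mathcal K_H=0$ unless $\ell$ is even and $v\le\ell$. In that case, with $b=\max\{0,v-1-\ell/2\}$,*
$$\mathbb E\,\mathcal K_H^2\le\ell^{10\ell}\eta^{2\ell}(mq^2)^{-b}.$$

*Proof.* Work given $a$. If a vertex of $\bar H$ lies on a ramp, the cumulant vanishes, so suppose that none does. Reflecting $\xi_i$ in its cell preserves the conditional law and negates every $X_{ij}$. A nonzero cumulant therefore requires all degrees to be even, which gives $v\le\ell$. Replacing $G$ with $-G$ shows that $\ell$ must be even.

The cells $u_i=u(\xi_i)$ are independent, and each is uniform on $q$ values. The law of total cumulance (Brillinger, 1969) states that
$$\mathcal K_H=\sum_\pi\operatorname{cum}\big(K_B(u):B\in\pi\big),\qquad K_B(u)=\operatorname{cum}(X_e:e\in B\mid u),$$
where $\pi$ ranges over the at most $\ell^\ell$ partitions of the edges of $\bar H$.

Call a multigraph *admissible* if it is connected and all its edge multiplicities, including those of loops, are even. If $K_B(u)\ne0$, then the image of $B$ under $i\mapsto u_i$ is admissible. Indeed, distinct components give conditionally independent variables, and an odd multiplicity is excluded by flipping one sign $G_{uu'}$. By independence of the $u_i$, the outer cumulant vanishes unless the vertex sets of the blocks $B\in\pi$ form a connected hypergraph. Fix such a $\pi$.

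The moment formula writes a cumulant of $j$ variables as a sum over partitions, with coefficients of total absolute value at most $j^j$. In particular, $|K_B|\le(\eta\ell)^{|B|}$. The outer cumulant is a combination, of total weight at most $\ell^\ell$, of terms
$$\mathbb E\prod_{E\in\varpi}\prod_{B\in E}K_B(u^E). \tag{16}$$
Here $\varpi$ partitions the set of blocks, and the $u^E$ are independent copies of $u$ given $a$.

Join $i$ and $j$ whenever $u_i^E=u_j^E$ for some $E$, and identify the vertices in each resulting component. If the product in (16) is nonzero, the image of each $B$ is admissible, because identifying vertices preserves admissibility. The image of $\bar H$ is then admissible too, by the choice of $\pi$. So it has at most $\ell/2+1$ vertices. Consequently there is a forest with $b$ edges $\{i,j\}$, each marked by some $E$ with $u_i^E=u_j^E$.

There are at most $(v^2\ell)^b\le\ell^{3\ell/2}$ marked forests. Each occurs with probability $q^{-b}$ if $a$ agrees along its edges, and with probability zero otherwise. Let $\Omega$ be the event that $a$ agrees along some forest with $b$ edges on these $v$ vertices. We have shown that
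$$|\mathcal K_H|\le\ell^{9\ell/2}\eta^\ell q^{-b}\,\mathbb I(\Omega).$$
Finally, $\Pr(\Omega)\le(v^2/m)^b\le\ell^\ell m^{-b}$. $\square$

### B.3 Completion of the Proof

For part (a), put $\gamma=c_1(D+1)^{-13}$ with a small constant $c_1$, and take
$$\eta=\gamma\min\Big\{n^{-1/4},\ \max\big\{n^{-2/(4+2\nu-\beta)},\,(n\delta)^{-2/(4-\beta)}\big\}\Big\}.$$
Then $n\eta^4\le\gamma^4$. By (14),
$$\frac{n^2\eta^4}{mq^2}=\frac{n^2\eta^4m}{k^2}\le128\,n^2\eta^{4-\beta}\min\{\eta^{2\nu},\delta^2\}\le128\gamma^2 .$$
Write $\ell=2j+2$. In Lemma 2 we have $b\le j$ and $v-2\le j+b$, so
$$n^{v-2}\eta^{2\ell}(mq^2)^{-b}\le\eta^4(n\eta^4)^{j-b}\Big(\frac{n^2\eta^4}{mq^2}\Big)^b\le\eta^4(128\gamma^2)^j .$$
There are at most $n^{v-2}\ell^{2\ell}$ sets $H$ with given $v$ and $\ell$, and at most $\ell$ values of $v$. Put $\Lambda=\{64(D+1)^{13}\}^2$. For small $c_1$, the sum in (15) is at most
$$\Lambda\eta^4\sum_{j\ge0}(128\Lambda\gamma^2)^j\le2\Lambda\gamma^2\eta^2\le c_0\eta^2/2 .$$
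The risk is therefore at least $c_0\eta^2/2$, which proves (a).

For part (b), take $\eta=c_1n^{-1/(1+\nu)}$. Suppose that $\xi_1,\xi_2$ lie on steps, and reveal $\xi$ and all signs except $G_{u_1u_2}$. Let $N$ count the vertices in the cells $u_1,u_2$. The remaining sign affects at most $N^2$ edges, each with Kullback–Leibler divergence at most $C\eta^2$. By Pinsker's inequality and (14), the total variation distance between the two conditional laws satisfies
$$\mathbb E(\mathrm{TV}\mid\xi_1,\xi_2)\le C\eta\,\mathbb E(N\mid\xi_1,\xi_2)\le C\eta(2+n/k)\le1/2$$
for small $c_1$. The two possible values of $P_{12}$ differ by $2|X_{12}|$, so every estimate has conditional Bayes risk at least $X_{12}^2(1-\mathrm{TV})$. Averaging gives at least $c_0\eta^2/2$, which proves (b). $\square$

## Appendix C Proof of Theorem 3

Put $p=4\nu$ and $\Delta_n=s/n$, so that $\Delta_n^\alpha\asymp1/s\ge cn^{-1/2}$. Let $d_0(x,y)=|x-y|$ if $x,y$ lie in the same $I_k$, and let $d_0(x,y)=1$ otherwise. Let $\mathcal T_f$ be the integral operator with kernel $f$, and put
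$$e(x,y)=\|\mathcal T_f\{f(x,\cdot)-f(y,\cdot)\}\|,\qquad e_{il}=e(\xi_i,\xi_l).$$
Uniformly in $\boldsymbol\Xi$, both $e(x,y)$ and $\sup_z|f(x,z)-f(y,z)|$ are at most $Cd_0(x,y)^\alpha$.

*Step 1: the perturbation separates positions.* In the spirit of Hunt and Kaloshin (1999), we show that for $x\ne y$,
$$\mathbb E_{\boldsymbol\Xi}\,e(x,y)^{-p}\le Cd_0(x,y)^{-4}. \tag{17}$$
The density of $\boldsymbol\Xi$ is at most a constant times the Gaussian density proportional to $\exp(-\|\boldsymbol\Xi\|_F^2/4)$. It suffices to prove (17) for this rotation-invariant Gaussian law. A Gaussian vector $N$ in dimension $J-1>p$, with any mean and covariance at least $\lambda^2\mathbf I$, satisfies $\mathbb E\|N\|^{-p}\le C\lambda^{-p}$, because $N/\lambda$ has a bounded density.

Identify $\mathbb R^J$ with $\mathcal H$, and extend $\boldsymbol\Xi$ by zero on $\mathcal H^\perp$. Put $u=\varphi(x)-\varphi(y)$. Every $\phi\in\mathcal H$ satisfies $|\phi(x)-\phi(y)|\le\|\phi\|\|u\|$. Applying this to the indicators and to the coordinates of $\Psi$ gives $\|u\|\ge cd_0(x,y)^\alpha$.

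Let $Q$ project orthogonally onto $\mathcal H\cap u^\perp$, and put
$$g=f(x,\cdot)-f(y,\cdot)=f_0(x,\cdot)-f_0(y,\cdot)+\boldsymbol\Xi u.$$
The vector $Qg$ is Gaussian with covariance $\|u\|^2\mathbf I$. Moreover,
$$Q\mathcal T_fg=Q\mathcal T_{f_0}g+Q\boldsymbol\Xi u\,\langle u,g\rangle/\|u\|^2+(Q\boldsymbol\Xi Q)g .$$
The first two terms are determined by $\boldsymbol\Xi u$, and $Q\boldsymbol\Xi Q$ is independent of $\boldsymbol\Xi u$. Given $\boldsymbol\Xi u$, the last term is Gaussian with covariance at least $\|Qg\|^2\mathbf I$. Hence $\mathbb Ee^{-p}\le C\,\mathbb E\|Qg\|^{-p}\le C\|u\|^{-p}$, which is (17).

*Step 2: the distances concentrate.* Condition on $\boldsymbol\Xi$ and on the positions in $U$. For distinct $i,l\in U$, we claim that
$$\|\widehat e_{il}-e_{il}\|_{L^p}\le Cn^{-1/2}. \tag{18}$$
Let $b=\mathcal T_f\{f(\xi_i,\cdot)-f(\xi_l,\cdot)\}$ and $\bar e^{\,2}=|W'|^{-1}\sum_{w'\in W'}b(\xi_{w'})^2$. Given $\xi_{w'}$, the inner average in $\widehat e_{il}$ has independent bounded terms with mean $b(\xi_{w'})$. The Hoeffding and Minkowski inequalities give $\|\widehat e_{il}-\bar e\|_{L^p}\le Cn^{-1/2}$.

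The variables $b(\xi_{w'})^2$ lie in $[0,1]$, have mean $e_{il}^2$, and have variance at most $e_{il}^2$. By Bernstein's inequality, with probability at least $1-2\exp(-t)$,
$$|\bar e^{\,2}-e_{il}^2|\le C\big(e_{il}\sqrt{t/n}+t/n\big).$$
This implies $|\bar e-e_{il}|\le C\sqrt{t/n}$, and (18) follows.

*Step 3: distant vertices are rarely selected.* Now condition only on $\boldsymbol\Xi,\xi_i,\xi_l$. Let $\mathcal N$ consist of the $2s$ vertices of $U\setminus\{i,l\}$ nearest to $i$ under $d_0$. A $d_0$-ball of radius $t\le1$ has measure at least $t\min_k|I_k|$. Chernoff's inequality therefore shows that $\max_{l'\in\mathcal N}d_0(\xi_i,\xi_{l'})$ has $L^p$ norm at most $C\Delta_n$.

If $l\in S_i$, then at least $s$ members $l'$ of $\mathcal N$ satisfy $\widehat e_{il'}\ge\widehat e_{il}$. In that event,
$$e_{il}\le|\widehat e_{il}-e_{il}|+s^{-1}\sum_{l'\in\mathcal N}\widehat e_{il'} .$$
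By (18), the right side has $L^p$ norm at most $C\Delta_n^\alpha$. Apply Markov's inequality and then average over $\boldsymbol\Xi$ using (17). This gives
$$\Pr(l\in S_i\mid\xi_i,\xi_l)\le C\min\{1,(\Delta_n/d_0(\xi_i,\xi_l))^4\}.$$
We treat pairs in the same interval and in different intervals separately. Since $1+2\alpha<4$,
$$\mathbb E\,\frac1s\sum_{l\in S_i}d_0(\xi_i,\xi_l)^{2\alpha}\le\frac C{\Delta_n}\Big(\int_0^1t^{2\alpha}\min\{1,(\Delta_n/t)^4\}\,dt+\Delta_n^4\Big)\le C\Delta_n^{2\alpha}. \tag{19}$$

*Step 4: averaging.* The sets $S_i,S_j$ do not depend on edges inside $U$. Condition on $\boldsymbol\Xi$, $\xi$ and all other edges. Each edge occurs at most twice in (3), so $\check P_{ij}$ has conditional variance at most $s^{-2}$. At most $s$ terms have $i'=j'$, so its conditional bias is at most
$$\frac1s+\frac Cs\sum_{l\in S_i}d_0(\xi_i,\xi_l)^\alpha+\frac Cs\sum_{l\in S_j}d_0(\xi_j,\xi_l)^\alpha$$
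in absolute value. By the Cauchy–Schwarz inequality and (19),
$$\mathbb E(\check P_{ij}-P_{ij})^2\le C(s^{-2}+\Delta_n^{2\alpha})\le Cn^{-2\alpha/(1+\alpha)}.$$
Averaging over pairs and adding the diagonal completes the proof. $\square$
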